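# Smoothed cross-validation without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Summary.** The smoothed cross-validation bandwidth for a kernel of order $r$ is known to be asymptotically normal when the density has compact support and at least $2r$ derivatives. We show that these assumptions can be dropped if there is enough presmoothing. For example, with Gaussian kernels and pilot bandwidth $g=n^{-a}$, $0<a<1/5$, the selected bandwidth is asymptotically normal if and only if the sampled distribution is not uniform on a finite set. The centre is the minimizer of the expected criterion, and no density need exist. In the same setting the error of the normal approximation is bounded by a power of the concentration function, and is $O(g^{1/2})$ for every bounded density. An Edgeworth expansion shows this order to be exact for smooth densities, over a range of pilot bandwidths. A consistent standard error is also given. For kernels such as the Gaussian it yields an asymptotic upper confidence bound for the optimal bandwidth, valid for every square integrable density.

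## 1 Introduction

A bandwidth chosen from the data is a statistic, and its sampling distribution determines how far it can be trusted. For least squares cross-validation, due to Rudemo (1982) and Bowman (1984), this distribution was found by Hall and Marron (1987). It is asymptotically normal, with relative spread of order $n^{-1/10}$ for second order kernels.

Hall, Marron and Park (1992), hereafter HMP, reduced the spread by presmoothing the pairwise differences of the data. Their main theorem says that the resulting smoothed cross-validation (SCV) bandwidth is asymptotically normal, with relative error as small as $n^{-1/2}$. For a kernel of order $r$ it assumes a compactly supported density with at least $2r$ bounded derivatives. For general pilot bandwidths and between $r$ and $2r$ derivatives they give only an order of magnitude, and rougher distributions are not treated.

Later work has mostly concerned rates and constants for smooth densities. Root $n$ selectors were given by Chiu (1991), Hall et al. (1991) and Jones et al. (1991), and lower bounds by Hall and Marron (1991) and Fan and Marron (1992). Duong and Hazelton (2005) and Chacón and Duong (2013) studied SCV in several dimensions. Imai and Nishiyama (2022) obtained Edgeworth expansions for the density estimator when a plug-in bandwidth is used. Outside the smooth case, the closest result known to us is that of van Es (1992), who proved asymptotic normality of ordinary cross-validation for densities with finitely many jumps or kinks.

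These limit theorems rest on $U$-statistics whose kernels change with $n$; see Hall (1984), Cattaneo et al. (2014) and Robins et al. (2016), and for Edgeworth expansions Cattaneo et al. (2023). Kankanala and Zinde-Walsh (2022) proved a central limit theorem for degenerate statistics of this type which allows singular distributions. They need a condition on small ball probabilities, and it fails even for some densities with a single pole.

In this paper we determine exactly which distributions make the SCV bandwidth asymptotically normal, when the kernels are symmetric and the amount of presmoothing is nonrandom and large enough. The only exceptions are the uniform distributions on finite sets. No density, moment or small ball condition is required. We also bound the error of the normal approximation, uniformly over large classes of distributions, and find its exact order for smooth densities and the usual pilot bandwidths. For densities with $r$ square integrable derivatives the limit theorem and error bound hold throughout the range of pilot bandwidths in HMP's theorem. We know of no earlier characterization of this kind, or Berry–Esseen bound, for a bandwidth selector.

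Section 2 defines the method and explains why roughness does not destroy normality. The main theorems are stated in Sect. 3. A standard error and a confidence bound are discussed in Sect. 4, and all proofs are in Sect. 5.

## 2 Definitions and ideas

Let $X_1,\dots,X_n$ be a sample from a distribution $\mu$ on the line, with density $f$ if one exists. Write $R(w)=\int w^2$ and $K_h=K(\cdot/h)/h$. A tilde denotes the Fourier transform, so that $\tilde\mu$ is the characteristic function. The Sobolev space $H^q$ consists of the square integrable $f$ with $\int|t|^{2q}|\tilde f|^2<\infty$.

### 2.1 The criterion and its centre

Let $K$ and $L$ be symmetric kernels, let $g$ be the pilot bandwidth, and put $D_h=K_h*L_g-L_g$. The criterion of HMP is

$$\mathrm{SCV}(h)=\frac{R(K)}{nh}+\hat B(h),\qquad \hat B(h)=\frac1{n(n-1)}\sum_{i\ne j}(D_h*D_h)(X_i-X_j).$$

Let $\hat h$ be a measurably chosen global minimizer over $h>0$, with $\hat h=1$ if there is none. With $\Psi=(1-\tilde K)^2$, the expected criterion is

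$$M(h)=\frac{R(K)}{nh}+B(h),\qquad B(h)=R(D_h*\mu)=\frac1{2\pi}\int\Psi(ht)\tilde L(gt)^2|\tilde\mu(t)|^2dt. \tag{2.1}$$

This is finite for every $\mu$. Let $h_g$ be its minimizer, and define

$$\sigma=\frac{[\operatorname{var}\mathrm{SCV}'(h_g)]^{1/2}}{h_gM''(h_g)},\qquad Z_n=\frac{\hat h-h_g}{h_g\sigma},\qquad \Delta_n=\sup_x|P(Z_n\le x)-\Phi(x)|,$$

where $\Phi$ is the standard normal distribution function. If $\sigma=0$ put $\Delta_n=1$.

When $R(f)<\infty$, the mean integrated squared error of the kernel estimator is

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\{\Psi(ht)-n^{-1}\tilde K(ht)^2\}|\tilde\mu(t)|^2dt. \tag{2.2}$$

If $h_0$ minimizes MISE and $\beta=(h_g-h_0)/h_0$, then

$$(\hat h-h_0)/h_0=(1+\beta)\sigma Z_n+\beta. \tag{2.3}$$

Since $\beta$ and $\sigma$ are nonrandom, the shape of the distribution of the relative error is that of $Z_n$.

### 2.2 Derivatives of the criterion

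Suppose $K$ has order $r$. That is, its moments of orders $1,\dots,r-1$ vanish and $\kappa=(r!)^{-1}\int x^rK\ne0$. By symmetry $r$ is even. Put $A=L^{(r)}*L^{(r)}$, so that $\tilde A(t)=t^{2r}\tilde L(t)^2$. For $0\le j\le3$ and $u\ge0$ define $m_j$ and $W_{j,u}$ by

$$m_j(t)=\frac{(t\,d/dt)^j\Psi(t)}{2r\kappa^2t^{2r}},\qquad \tilde W_{j,u}(t)=m_j(ut)\tilde A(t).$$

Then $m_j(0)=(2r)^{j-1}$ and $W_{1,0}=A$. Let $Y_i=X_i/g$ and $U(w)=\{n(n-1)\}^{-1}\sum_{i\ne j}w(Y_i-Y_j)$. Fourier inversion gives

$$(h\,d/dh)^j\hat B(h)=2r\kappa^2h^{2r}g^{-(2r+1)}U(W_{j,h/g}). \tag{2.4}$$

We write $W=W_{1,h_g/g}$. To first order, $\hat h$ is a linear function of $U(W)$.

### 2.3 Why smoothness is not needed

Divide the line into cells of length $g$, and put

$$p_k=\mu[kg,(k+1)g),\qquad p=\max_kp_k,\qquad S=\sum_kp_k^2.$$

Up to a factor 2, $p$ is Lévy's concentration function at $g$. It tends to zero with $g$ exactly when $\mu$ has no atoms.

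The statistic $U(W)$ has a linear part and a degenerate part. The ratio $N=S/p^2$ measures how many cells contribute to the degenerate part, which is nearly normal when $N$ is large. But $N$ can stay bounded, as it does for the density proportional to $x^{-3/4}$ on $(0,1)$. The small ball condition of Kankanala and Zinde-Walsh then fails.

In that case $\mu$ has a peak only a few cells wide. Because $\tilde A\ge0$, the projection of $U(W)$ must be appreciable near the peak. The linear part then dominates, and it is nearly normal. Lemma 5.4 makes this alternative quantitative, and is the main new step.

## 3 Main theorems

We always assume the following.

(3.1) $K$ and $L$ are symmetric and integrate to one. $K$ has order $r\ge2$, is square integrable, and has finite absolute moments of all orders. $L$ has $r$ continuous derivatives, and $L,\dots,L^{(r)}$ decay faster than any power.

(3.2) $g=g(n)$ is nonrandom, $g\to0$, and $\liminf ng^{2r+1}>0$.

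We also need *one* of the next two conditions.

(3.3) $\tilde K(t)\ne1$ for $t\ne0$, and for every $\delta>0$,
$$\int_{|t|>\delta n^{1/(2r+1)}}t^{2r}\tilde L(gt)^2\,dt\to0.$$

(3.4) $\mu$ has a density $f\in H^r$.

Condition (3.3) does not involve $\mu$. Its first part holds for every nonnegative $K$. Its second part holds whenever $L$ is a Schwartz function and $g\asymp n^{-a}$ with $0<a<1/(2r+1)$.

Let $\mathcal P_T$ be the class of distributions giving mass at least $3/4$ to some interval of length $T$. Every distribution belongs to some $\mathcal P_T$.

**Theorem 3.1** *Assume (3.1), (3.2), and either (3.3) or (3.4). There are $C$ and $n_0$ such that, for $n\ge n_0$, the minimizer $h_g$ exists and is unique, $M''(h_g)>0$, and*

$$\Delta_n\le C\,p\,(h_g/g)^{2r+1}/\sigma, \tag{3.5}$$

$$\Delta_n\le C\min\{pS^{-1/2},\,p^{1/(5r+1)}\}. \tag{3.6}$$

*Under (3.3), the same $C$ and $n_0$ serve for all $\mu\in\mathcal P_T$. Moreover, for fixed $\mu$:*

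(i) *if $\mu$ has no atoms, then $\Delta_n\to0$;*

(ii) *if $\mu$ has a bounded density, then $\Delta_n=O(g^{1/2})$;*

(iii) *if $\mu$ has an atom but is not uniform on a finite set, then $\Delta_n=O(n^{-1/2})$.*

The distributions left out of (i) and (iii) are true exceptions.

**Theorem 3.2** *Assume (3.1)–(3.3), and that $g=O(n^{-a})$ for some $a>0$. There exist constants $a_n$ and $b_n>0$ with $(\hat h-a_n)/b_n\to N(0,1)$ in distribution if and only if $\mu$ is not uniform on a finite set. If $\mu$ is uniform on $k\ge2$ points then, in distribution,*

$$n(\hat h-h_g)/h_g\to(k-1-\chi^2_{k-1})/(2r+1).$$

Next we evaluate the nonrandom quantities in (2.3). Under (3.4) put

$$d=(2r+1)R(f^{(r)}),\qquad f_n(x)=g^{-(2r+1)}\int W\{(x-y)/g\}f(y)\,dy.$$

**Theorem 3.3** *Assume (3.1), (3.2) and (3.4). Then $h_0$ exists for large $n$, $\beta\to0$, and*

$$d^2\sigma^2\sim2R(f)R(W)n^{-2}g^{-(4r+1)}+4n^{-1}\operatorname{var}f_n(X_1), \tag{3.7}$$

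$$\beta=\frac{1+o(1)}{2\pi d}\int m_1(h_0t)\{1-\tilde L(gt)^2\}t^{2r}|\tilde f(t)|^2dt+o(n^{-1/2}). \tag{3.8}$$

*If $ng^{2r+1}\to\infty$ then $R(W)\to R(A)$. If $f\in H^{2r}$ then $\operatorname{var}f_n(X_1)\to\operatorname{var}f^{(2r)}(X_1)>0$.*

*Suppose $L$ has order at least $s$, where $s$ is even, and put $\lambda_s=(s!)^{-1}\int x^sL$. If $f\in H^{r+q}$ with $0\le q<s/2$, then $\beta=o(g^{2q}+n^{-1/2})$. If $f\in H^{r+s/2}$, then*

$$\beta=2(-1)^{s/2+1}\lambda_sd^{-1}R(f^{(r+s/2)})\,g^s+o(g^s+n^{-1/2}).$$

*Remark 3.1.* For kernels satisfying (3.1), substituting these formulae in (2.3) gives Theorem 3.1 of HMP, with remainder $o(g^s)$ as in their Remark 3.2. The normal limit now needs $r$ weak derivatives in place of at least $2r$ bounded ones, and none under (3.3). Compact support is not needed, and the limit comes with a rate. Our kernel conditions are stronger than theirs in two respects: we assume symmetry, and we require $L^{(r)}$ also when $g\asymp h_0$.

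The order $g^{1/2}$ in Theorem 3.1(ii) cannot be improved in general.

**Theorem 3.4** *Assume (3.1), (3.2), $f\in H^{2r}$, $ng^{2r+1}\to\infty$ and $ng^{4r+1}=O(1)$. Then, uniformly in $x$,*

$$P(Z_n\le x)=\Phi(x)+\tfrac16\gamma_ng^{1/2}(x^2-1)\Phi'(x)+o(g^{1/2}),$$

*where*

$$\gamma_n=\frac{8\,(A*A*A)(0)\int f^3}{\{2R(f)R(A)+4ng^{4r+1}\operatorname{var}f^{(2r)}(X_1)\}^{3/2}}$$

*is bounded away from zero and infinity. In particular $\Delta_n\sim\gamma_ng^{1/2}/(6\sqrt{2\pi})$.*

*Remark 3.2.* For $r=2$, HMP consider pilot bandwidths of orders $n^{-2/13}$ and $n^{-1/9}$. For nonrandom $g$ of these orders and $f\in H^4$, the exact orders of $\Delta_n$ are $n^{-1/13}$ and $n^{-1/18}$.

*Remark 3.3.* Take $r=2$ and assume (3.3). For the Cantor distribution $p\asymp S\asymp g^{\log2/\log3}$, so $\Delta_n=O(p^{1/2})$. For the density of Sect. 2.3 the first term in (3.6) does not tend to zero, but the second gives $O(g^{1/44})$. We do not claim that the exponent $1/(5r+1)$ is best possible.

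*Remark 3.4.* Without (3.4) we do not assert that $h_g/h_0\to1$. Theorems 3.1 and 3.2 then describe the sampling variation of SCV about its own target. An inequality between the two targets is given in the next section.

## 4 Data based assessment of error

For rough distributions even the order of $\sigma$ is unknown in advance, but $\sigma$ can still be estimated. Let $w_{ij}$ be the value of $(\partial/\partial h)(D_h*D_h)(X_i-X_j)$ at $h=\hat h$. Put $\bar w_i=(n-1)^{-1}\sum_{j\ne i}w_{ij}$, $\bar w=n^{-1}\sum_i\bar w_i$, and

$$\hat V=\frac4{n^2}\sum_i(\bar w_i-\bar w)^2-\frac4{n^2(n-1)^2}\sum_{i<j}(w_{ij}-\bar w)^2,\qquad \hat\sigma=\frac{\hat V^{1/2}}{\hat h\,\mathrm{SCV}''(\hat h)}. \tag{4.1}$$

Set $\hat\sigma=0$ unless $\hat V$ and the denominator are positive. The quantity $\hat V$ is a jackknife variance with a bias correction of the type used by Efron and Stein (1981) and Cattaneo et al. (2014).

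**Theorem 4.1** *Assume the conditions of Theorem 3.1, and that $\mu$ is not uniform on a finite set. Then $\hat\sigma/\sigma\to1$ in probability and $\hat\sigma^{-1}\log(\hat h/h_g)\to N(0,1)$ in distribution. Under (3.3) this also holds along any sequence of distributions in $\mathcal P_T$ for which $p\to0$.*

Donoho (1988) showed that roughness functionals admit lower confidence bounds without smoothness assumptions, and Terrell (1990) bounded the asymptotically optimal bandwidth from above in terms of scale. In the same spirit, SCV gives an upper confidence bound for the exact minimizer $h_0$. Fix $0<\alpha<1$, and put $z=\Phi^{-1}(1-\alpha)$ and $\bar h=\hat h\exp(z\hat\sigma)$.

**Corollary 4.2** *Assume (3.1)–(3.3), that $\tilde K$ is nonincreasing on $[0,\infty)$, and that $|\tilde L|\le1$. For every square integrable density, $h_0\le h_g$ for large $n$, and*

$$\liminf P(h_0\le\bar h)\ge1-\alpha.$$

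*This is uniform over densities in $\mathcal P_T$ with $R(f)$ bounded by a given constant.*

*Suppose in addition that $f\in H^{r+q}$ with $q>r+1/4$, that $L$ has order greater than $2q$, and that $g\asymp n^{-1/(4q)}$. Then*

$$n^{1/2}(\bar h-h_0)/h_0\to N(z\sigma_f,\sigma_f^2),\qquad \sigma_f^2=4d^{-2}\operatorname{var}f^{(2r)}(X_1).$$

The kernel conditions hold for Gaussian $K$ and the kernel of order $s$ given by $\tilde L(t)=e^{-t^2/2}\sum_{j<s/2}(t^2/2)^j/j!$. For $r=2$, $\sigma_f^2$ is the information bound of Fan and Marron (1992). So a single bound $\bar h$ is asymptotically valid for all square integrable densities, and has the efficient variance at sufficiently smooth ones.

## 5 Proofs

### 5.1 Preparatory lemmas

The conditions of Theorem 3.1 are in force, $n$ is large, and $c,C$ denote positive constants. Under (3.3) we allow $\mu$ to vary with $n$ in $\mathcal P_T$. The constants and $o(1)$ terms of this subsection then depend only on $K$, $L$, $T$ and the sequence $g$. Let $\nu$ be the law of $Y_1$.

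Each $m_j$ is infinitely differentiable. It and all its derivatives are $O(|t|^{j-2r})=O(|t|^{-1})$ at infinity, and so are square integrable. Hence $m_j=\tilde J_j$, where $\int(1+|x|)^k|J_j|<\infty$ for every $k$. Thus

$$W_{j,u}=V_{j,u}*L^{(r)},\qquad V_{j,u}(x)=\int L^{(r)}(x-uy)J_j(y)\,dy.$$

It follows that $u\mapsto W_{j,u}$ is continuous in the supremum norm, and that for bounded $u$ and every $k$,

$$|V_{j,u}(x)|+|W_{j,u}(x)|\le C_k(1+|x|)^{-k}. \tag{5.1}$$

If $|w(x)|\le C(1+|x|)^{-2}$, then summing over cells and using $2p_kp_l\le p_k^2+p_l^2$ gives

$$\sup_x\int|w(x-y)|\,d\nu(y)\le Cp,\qquad\iint|w(x-y)|\,d\nu(x)\,d\nu(y)\le CS. \tag{5.2}$$

For even $w$ put $\psi_1=w*\nu-EU(w)$ and $\psi_2(x,y)=w(x-y)-\psi_1(x)-\psi_1(y)-EU(w)$. Let $\zeta_1=E\psi_1(Y_1)^2$ and $\zeta_2=E\psi_2(Y_1,Y_2)^2$. Hoeffding's decomposition is

$$U(w)-EU(w)=\frac2n\sum_i\psi_1(Y_i)+\frac2{n(n-1)}\sum_{i<j}\psi_2(Y_i,Y_j),\qquad\operatorname{var}U(w)=\frac{4\zeta_1}n+\frac{2\zeta_2}{n(n-1)}. \tag{5.3}$$

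We now rescale the criterion. Define

$$\theta=\frac1{2\pi}\int t^{2r}\tilde L(gt)^2|\tilde\mu(t)|^2dt,\qquad\omega=g^{2r+1}\theta=R(L^{(r)}*\nu),$$

$$h_*=\{R(K)/(2r\kappa^2\theta n)\}^{1/(2r+1)},\qquad u_*=h_*/g,\qquad\eta^2=p/(n\omega).$$

For $\mu\in\mathcal P_T$ we have $|\tilde\mu(t)|\ge1/4$ when $|t|\le1/T$, so $\theta\ge c$. Also $S\ge cg$, by the Cauchy–Schwarz inequality. With (3.2) this gives

$$h_*\le Cn^{-1/(2r+1)},\qquad n\omega\asymp u_*^{-(2r+1)}\ge c,\qquad p\ge S\ge cg,\qquad np^{2r+1}\ge c. \tag{5.4}$$

Since $\tilde L(0)=1$, condition (3.3) forces $ng^{2r+1}\to\infty$, and so $u_*\to0$. Under (3.4), $f$ is bounded and continuous, $p\le Cg$ and $\theta\to R(f^{(r)})$. In both cases $\eta\to0$.

Put $G(v)=nh_*\mathrm{SCV}(h_*e^v)/R(K)$, $\bar G=EG$ and $G_0(v)=e^{-v}+e^{2rv}/(2r)$. By (2.4),

$$G^{(j)}(v)=(-1)^je^{-v}+\omega^{-1}e^{2rv}U(W_{j,u}),\qquad u=u_*e^v. \tag{5.5}$$

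**Lemma 5.1** *Fix $\Lambda>0$. For $0\le j\le3$, uniformly in $|v|\le\Lambda$,*

$$\bar G^{(j)}(v)\to G_0^{(j)}(v),\qquad\operatorname{var}G^{(j)}(v)\le C\eta^2.$$

*Proof of Lemma 5.1.* Let $h=h_*e^v$. Then $EU(W_{j,u})/\omega$ is the average of the bounded function $m_j(ht)$ against the probability density $t^{2r}\tilde L(gt)^2|\tilde\mu(t)|^2/(2\pi\theta)$. Under either (3.3) or (3.4), this density gives mass $o(1)$ to $|t|>\delta n^{1/(2r+1)}$. Elsewhere $|ht|\le C\delta$. As $\delta$ is arbitrary, the average tends to $m_j(0)$, proving the first claim.

For $w=W_{j,u}$, the Cauchy–Schwarz inequality gives

$$(w*\nu)^2\le\Big(\int|V_{j,u}|\Big)\,|V_{j,u}|*(L^{(r)}*\nu)^2.$$

Integrating against $\nu$ and using (5.2), we get $\zeta_1\le Cp\omega$. Also $\zeta_2\le Ew(Y_1-Y_2)^2\le Cp$. The second claim follows from (5.3) and $n\omega\ge c$. ∎

**Lemma 5.2** *The function $\bar G$ has a unique minimizer $v_g$, and $v_g\to0$. On an event of probability at least $1-C\eta$, $G$ has a unique minimizer $\hat v$, and for $|v|\le1$ we have $\hat v\le v$ if and only if $G'(v)\ge0$. Furthermore*

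$$\hat v-v_g=-G'(v_g)/\{2r+1+o_p(1)\},\qquad G''(\hat v)=2r+1+o_p(1). \tag{5.6}$$

*Proof of Lemma 5.2.* We first show that

$$\lim_{\Lambda\to\infty}\liminf_{n\to\infty}\inf_{|v|\ge\Lambda}\bar G(v)=\infty. \tag{5.7}$$

For $v\le-\Lambda$ we have $\bar G(v)\ge e^\Lambda$. Let $v\ge\Lambda$. Under (3.3), $\Psi(t)\asymp\min(t^{2r},1)$, so $B(h')\ge cB(h)$ whenever $h'\ge h$. Hence $\bar G(v)\ge c\{\bar G(\Lambda)-e^{-\Lambda}\}$, which tends to $ce^{2r\Lambda}/(2r)$. Under (3.4),

$$B(h)\ge c\int_{|t|\le1/T}\Psi(ht)\,dt\ge c\min(h^{2r},1),$$

and $h_*\asymp n^{-1/(2r+1)}$. Hence $\bar G(v)\ge c\min(e^{2r\Lambda},nh_*)$. This proves (5.7).

Let $\mu_n$ be the empirical distribution and $\xi=ngR\{L_g*(\mu_n-\mu)\}$. Since $\Psi$ is bounded, for all $h$,

$$\hat B(h)=\frac{nR(D_h*\mu_n)-R(D_h)}{n-1}\ge\frac12B(h)-\frac{C(1+\xi)}{ng}.$$

Thus $G\ge\bar G/2-Cu_*(1+\xi)$ on the whole line.

Write $\xi=n^{-1}\sum_{i,j}\int\ell_i\ell_j$, where $\ell_i=L(\cdot-Y_i)-L*\nu$. The diagonal terms contribute at most $4R(L)$. The rest has mean zero and variance at most $2E(L*L)(Y_1-Y_2)^2\le Cp$. Choose $C_1$ so that $C_1/u_*\ge8R(L)$. Chebyshev's inequality gives $P(\xi>C_1/u_*)\le Cp$.

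Also $E\xi^{1/2}\le R(L)^{1/2}$, and changing one observation changes $\xi^{1/2}$ by at most $2\{R(L)/n\}^{1/2}$. By the bounded differences inequality (Boucheron et al. 2013, Theorem 6.2), the same probability is at most $e^{-c/u_*}\le Cu_*^{2r+1}$. The geometric mean of the two bounds is at most $C\eta$. So with probability at least $1-C\eta$ we have $G\ge\bar G/2-C_2$ everywhere.

By (5.7), fix $\Lambda\ge1$ such that $\bar G\ge4+2C_2$ outside $[-\Lambda,\Lambda]$. Lemma 5.1 and the inequality $\sup|w|\le|w(0)|+\int|w'|$ on this interval give

$$E\sup_{|v|\le\Lambda}|G^{(j)}(v)-\bar G^{(j)}(v)|\le C\eta,\qquad j\le2. \tag{5.8}$$

So with probability at least $1-C\eta$ we have $G\ge2$ outside $[-\Lambda,\Lambda]$, and $|G^{(j)}-G_0^{(j)}|\le1/2$ inside for $j\le2$. Now $G_0''\ge1$, $G_0(0)\le5/4$, $G_0'(-1)<-2$ and $G_0'(1)>2$. Hence $G$ is strictly convex on $[-\Lambda,\Lambda]$ and has its unique global minimum in $(-1,1)$.

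The same reasoning applies to $\bar G$, and $v_g\to0$ because $G_0'(0)=0$. Likewise $\hat v\to0$ in probability. Since $G_0''(0)=2r+1$, (5.6) follows from (5.8) and the mean value theorem. ∎

The next lemma is a general one. Its proof begins with the exchangeable pair argument of Shao and Zhang (2019), in the form given by Zhang (2021).

**Lemma 5.3** *Let $F=\sum_ia(Y_i)+\sum_{i<j}b(Y_i,Y_j)$ have variance one, where $Ea(Y_1)=0$, $b$ is symmetric, and $Eb(y,Y_1)=0$ for all $y$. Suppose that*

$$|a|\le\varepsilon,\qquad|b|\le\varepsilon,\qquad n\sup_yE|b(y,Y_1)|\le\varepsilon.$$

*Then, for an absolute constant $C$,*

$$\sup_x|P(F\le x)-\Phi(x)|\le C\varepsilon,\qquad\operatorname{var}\sum_i\Big\{a(Y_i)+\sum_{j\ne i}b(Y_i,Y_j)\Big\}^2\le C\varepsilon^2.$$

*Proof of Lemma 5.3.* Let $(Y_i')$ be an independent copy of the sample. Let $F-\delta_i$ be the value of $F$ when $Y_i$ is replaced by $Y_i'$, and define $\delta_i^*$ in the same way with $b/2$ in place of $b$. Then $\sum_iE(\delta_i^*\mid Y_1,\dots,Y_n)=F$. Interchanging $Y_i$ and $Y_i'$ reverses the signs of $\delta_i$ and $\delta_i^*$, so

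$$EF\varphi(F)=\tfrac12\sum_iE\delta_i^*\{\varphi(F)-\varphi(F-\delta_i)\},\qquad E\sum_i\delta_i^*\delta_i=2,\qquad E\sum_i|\delta_i^*|\delta_i=0.$$

Let $\varphi$ be the bounded solution of $\varphi'(y)-y\varphi(y)=1(y\le x)-\Phi(x)$. Then $|\varphi'|\le1$, and $y\varphi(y)$ is increasing and bounded in modulus by one (Chen et al. 2011, Lemma 2.3). We have

$$P(F\le x)-\Phi(x)=E\varphi'(F)\Big(1-\tfrac12\sum_i\delta_i^*\delta_i\Big)+\tfrac12\sum_iE\delta_i^*\int_0^{\delta_i}\{\varphi'(F)-\varphi'(F-t)\}\,dt.$$

Up to a constant, $\varphi'$ is the difference of two nondecreasing functions bounded by one. For such a function $\varphi_0$, the corresponding integral lies between $0$ and $\delta_i\{\varphi_0(F)-\varphi_0(F-\delta_i)\}$. After another interchange, its contribution is at most $E\{\varphi_0(F)\sum_i|\delta_i^*|\delta_i\}$ in modulus. It therefore suffices to bound by $C\varepsilon^2$ the variances of $\sum_i\delta_i^*\delta_i$, of $\sum_i|\delta_i^*|\delta_i$, and of the sum in the statement.

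All three have the form $\sum_i\Gamma(d_i)$, where

$$d_i=\Big(a(Y_i),\,a(Y_i'),\,\sum_{j\ne i}b(Y_i,Y_j),\,\sum_{j\ne i}b(Y_i',Y_j)\Big),$$

$\Gamma(0)=0$, and $|\Gamma(x)-\Gamma(y)|\le C(|x|+|y|)|x-y|$. Let superscripts on $d_i$ indicate indices omitted from the sums, and put $e_{ij}=|b(Y_i,Y_j)|+|b(Y_i',Y_j)|$. The sum $\sum_{i\ne j}\Gamma(d_i^j)$ does not involve the pair $(Y_j,Y_j')$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1), followed by Cauchy–Schwarz, therefore gives

$$\operatorname{var}\sum_i\Gamma(d_i)\le C\sum_j\Big[E|d_j|^4+\sum_{i,k\ne j}E\{e_{kj}e_{ij}(|d_i^j|^2+e_{ij}^2)\}\Big]. \tag{5.9}$$

Because $\operatorname{var}F=1$, we have $Ee_{ij}^2\le Cn^{-2}$, and $E|d_i|^2\le C/n$ with or without superscripts. Also $e_{ij}\le2\varepsilon$, and integrating $e_{ij}$ over either of its two pairs gives at most $2\varepsilon/n$. Since $nE\{b(Y_1,Y_2)^2\mid Y_1\}\le\varepsilon^2$,

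$$E|d_j|^4\le C[Ea^4+nEb^4+n^2E\{E(b^2\mid Y_1)\}^2]\le C\varepsilon^2/n.$$

In the inner sum of (5.9), each term with $k=i$ is at most $C\varepsilon^2n^{-2}$. For $k\ne i$ use $|d_i^j|\le|d_i^{jk}|+e_{ik}$ and the bounds

$$Ee_{kj}e_{ij}|d_i^{jk}|^2\le(2\varepsilon/n)^2\,C/n,\qquad Ee_{kj}e_{ij}(e_{ik}^2+e_{ij}^2)\le2\varepsilon\,(2\varepsilon/n)\,Cn^{-2}.$$

Each such term is thus at most $C\varepsilon^2n^{-3}$. Hence (5.9) is at most $C\varepsilon^2$. ∎

Put $\tau^2=\operatorname{var}U(W)$. From the definition of $\sigma$, (5.5) and Lemma 5.1,

$$\sigma=\frac{\{\operatorname{var}G'(v_g)\}^{1/2}}{\bar G''(v_g)}=\frac{\{1+o(1)\}\tau}{(2r+1)\omega},\qquad\sigma\le C\eta. \tag{5.10}$$

**Lemma 5.4** *There is $c>0$ such that, whenever $p\le c$,*

$$n^2\tau^2\ge c\max\{S,\,p^{2-2/(5r+1)}\}.$$

*Proof of Lemma 5.4.* Take $w=W$ in (5.3). By (5.2), $\zeta_2=EW(Y_1-Y_2)^2+O(pS)$.

Under (3.4), the density of $X_1-X_2$ is bounded and continuous, with value $R(f)$ at zero. Also $R(W_{1,u})$ is positive and continuous in $u$. So by (5.1),

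$$\zeta_2\sim gR(f)R(W)\ge cg. \tag{5.11}$$

As $S\le p\le Cg$, this proves the lemma in that case.

Now assume (3.3). Then $u=h_g/g\to0$, so $W\to A$ uniformly. Since $A(0)=R(L^{(r)})>0$, there is a fixed integer $l$ with $W\ge c$ on $[-1/l,1/l]$. Splitting each cell into $l$ equal parts shows that $P(|Y_1-Y_2|\le1/l)\ge S/l$. For small $p$ it follows that

$$n^2\tau^2\ge2\zeta_2\ge cS. \tag{5.12}$$

Put $N=S/p^2\ge1$, $I=p^2N^{1-2r}$ and $\vartheta=pN^{(5r+1)/2}$. We shall show that $\zeta_1$ is large when $\vartheta$ is small. After a translation, $\nu[0,1)=p$. For a constant $\Lambda\ge2$ to be chosen, let

$$\chi(y)=\{1-|y|/(\Lambda N^r)\}_+,\qquad d\rho=\chi\,d\nu.$$

Until $\Lambda$ is fixed, constants do not depend on it. We have $\rho[0,1)\ge p/2$. By Cauchy–Schwarz, the total mass of $\rho$ satisfies

$$\|\rho\|\le C(\Lambda N^rS)^{1/2}=C\Lambda^{1/2}pN^{(r+1)/2}. \tag{5.13}$$

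Choose $\delta>0$ so that $m_1\ge1/2$ and $\tilde L\ge1/2$ on $[-\delta,\delta]$. Choose a Schwartz function $Q\ge0$ with $Q\ge1$ on $[-1,1]$ and $\tilde Q$ supported in $[-\delta,\delta]$. The square of a suitably dilated band-limited function will do. The function $y=Q*\rho$ satisfies $y(0)\ge p/2$, and $R(y)\le CS$ by (5.2). The Gagliardo–Nirenberg inequality $\sup|y|^{4r}\le CR(y)^{2r-1}R(y^{(r)})$ then gives

$$\int_{|t|\le\delta}t^{2r}|\tilde\rho(t)|^2dt\ge cR(y^{(r)})\ge cp^{4r}S^{1-2r}=cI.$$

We have $\tilde W(t)\ge t^{2r}/8$ for $|t|\le\delta$, and $\tilde W(t)\ge0$ for $|t|\le\delta/u$. By (3.3) and (5.4), $\int_{|t|>\delta/u}|\tilde W|=o(g^{2r+1})$, which is at most $Cp^2$. Therefore

$$\iint W(x-y)\,d\rho(x)\,d\rho(y)=\frac1{2\pi}\int\tilde W|\tilde\rho|^2\ge c_1I-Cp^2\|\rho\|^2\ge(c_1-C\Lambda\vartheta^2)I. \tag{5.14}$$

Next we use an integral version of the IMS localization formula for Schrödinger operators (see Cycon et al. 1987). By the symmetry of $W$,

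$$\int\chi^2(W*\nu)\,d\nu=\iint W(x-y)\,d\rho(x)\,d\rho(y)+\frac12\iint W(x-y)\{\chi(x)-\chi(y)\}^2d\nu(x)\,d\nu(y).$$

Applying (5.2) to $x^2W(x)$ bounds the last term in modulus by $CS/(\Lambda N^r)^2=C\Lambda^{-2}I$. Furthermore $|EU(W)|\int\chi^2d\nu\le CS\|\rho\|\le C\Lambda^{1/2}\vartheta I$. With (5.14) these estimates give

$$\int\chi^2\psi_1\,d\nu\ge(c_1-C\Lambda^{-2}-C\Lambda\vartheta^2-C\Lambda^{1/2}\vartheta)I.$$

Fix $\Lambda$ large, and then $\vartheta_0\in(0,1)$ small, so that the right side is at least $c_1I/2$ when $\vartheta\le\vartheta_0$. In that case Cauchy–Schwarz and (5.13) give

$$\zeta_1\ge cI^2/\|\rho\|\ge cp^3N^{-(9r-3)/2}\ge cp^3N^{-(5r+1)}\ge cp^5.$$

Then $n^2\tau^2\ge4n\zeta_1\ge cnp^{2r+1}\ge c$ by (5.4), which is more than required. If instead $\vartheta>\vartheta_0$, then $S=p^2N\ge cp^{2-2/(5r+1)}$, and (5.12) suffices. ∎

### 5.2 Proof of Theorem 3.1

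The assertions about $h_g=h_*e^{v_g}$ follow from Lemmas 5.1 and 5.2. In proving (3.5) we may assume $\sigma>0$. Put $\varepsilon=p/(n\tau)$. By (5.4) and (5.10),

$$\varepsilon\asymp\eta^2/\sigma\asymp p(h_g/g)^{2r+1}/\sigma,\qquad\eta\le C\varepsilon. \tag{5.15}$$

Let $\varsigma(v)$ be the standard deviation of $G'(v)$, and let $F_v=\{G'(v)-\bar G'(v)\}/\varsigma(v)$. For $|x|\le c_0/\eta$, with $c_0$ small, put $v=v_g+\log(1+\sigma x)$. Then $|v|\le1$ and $|v-v_g|\le2\sigma|x|$. By Minkowski's inequality and Lemma 5.1 with $j=2$, $|\varsigma(v)-\varsigma(v_g)|\le C\eta|v-v_g|$. Also $\varsigma(v_g)=\sigma\bar G''(v_g)$, and $\bar G'''$ is bounded on $[-1,1]$. Hence

$$\varsigma(v)=\varsigma(v_g)\{1+O(\eta|x|)\},\qquad\bar G'(v)=\varsigma(v_g)\,x\,\{1+O(\eta|x|)\}.$$

Put $y=\bar G'(v)/\varsigma(v)$. For small $c_0$ we have $\varsigma(v)\asymp\varsigma(v_g)$, and Lemma 5.2 gives

$$P(Z_n\le x)=P(-F_v\le y)+O(\eta),\qquad|y-x|\le\min(C\eta x^2,|x|/2). \tag{5.16}$$

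The variable $F_v$ is the standardized form of $U(W_{1,u})$, whose standard deviation $\tau_v$ is of the same order as $\tau$. By (5.3) it has the form in Lemma 5.3, with

$$a=\frac{2\psi_1}{n\tau_v},\qquad b=\frac{2\psi_2}{n(n-1)\tau_v}.$$

By (5.2), $|\psi_1|\le Cp$ and $E|\psi_2(\cdot,Y_1)|\le Cp$. By (5.4), $|\psi_2|\le C\le Cnp$. So the lemma applies to $-F_v$ with $C\varepsilon$ in place of $\varepsilon$. Moreover $|\Phi(y)-\Phi(x)|\le C\eta x^2\Phi'(x/2)\le C\eta$. Thus $|P(Z_n\le x)-\Phi(x)|\le C\varepsilon$ for $|x|\le c_0/\eta$. This extends to all $x$ by monotonicity, because $\Phi(-c_0/\eta)\le C\eta$. Hence $\Delta_n\le C\varepsilon$, which is (3.5).

For small $p$, (3.6) now follows from Lemma 5.4. For other $p$ it is trivial, because $pS^{-1/2}\ge p^{1/2}$. Assertion (i) holds since $p\to0$, and (ii) since $p\le Cg$ and $S\ge cg$.

In case (iii) condition (3.3) is in force, so $W\to A$ uniformly. By (5.1), $(W*\nu)(x/g)\to A(0)\mu(\{x\})$ boundedly. Therefore $\zeta_1\to A(0)^2\operatorname{var}\mu(\{X_1\})$. As $\mu$ has an atom, this limit vanishes only if $\mu(\{X_1\})$ is almost surely a positive constant, that is, only if $\mu$ is uniform on a finite set. So $\tau\ge cn^{-1/2}$ and $\varepsilon=O(n^{-1/2})$. ∎

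### 5.3 Proof of Theorem 3.2

Sufficiency is contained in Theorem 3.1. If $\mu$ is a point mass, then $\hat h$ is nonrandom. Let $\mu$ be uniform on $k\ge2$ points, observed $n_1,\dots,n_k$ times, and put

$$T_n=(k/n)\sum_l(n_l-n/k)^2-(k-1).$$

Then $ET_n=0$ and $T_n\to\chi^2_{k-1}-(k-1)$ in distribution. By (5.1) and $g=O(n^{-a})$, pairs of unequal observations contribute $O(n^{-2})$ to $U(W)$, uniformly in the data. Hence

$$U(W)=W(0)\sum_l\frac{n_l(n_l-1)}{n(n-1)}+O(n^{-2})=\frac{W(0)}k\Big(1+\frac{T_n}{n-1}\Big)+O(n^{-2}).$$

Now $W(0)\to A(0)$, $\omega=EU(A)\to A(0)/k$ and $\bar G'(v_g)=0$. So (5.5) gives $nG'(v_g)=T_n+o_p(1)$, and the stated limit follows from (5.6). It is nondegenerate and not normal. By the convergence of types theorem, no other centring and scaling gives a standard normal limit. ∎

### 5.4 Proof of Theorem 3.3

For $w=W$ we have $\zeta_1=g^{4r+2}\operatorname{var}f_n(X_1)$. Also $\omega\sim g^{2r+1}R(f^{(r)})$. So (3.7) follows from (5.3), (5.10) and (5.11). If $ng^{2r+1}\to\infty$ then $h_g/g\to0$, whence $R(W)\to R(A)$.

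The transform of $f_n$ is $m_1(h_gt)\tilde L(gt)^2t^{2r}\tilde f(t)$. If $f\in H^{2r}$, then $f_n\to f^{(2r)}$ in $L^2$, and the variances converge because $f$ is bounded. Suppose the limiting variance were zero. Then $f^{(2r)}$ would be almost everywhere constant on $\{f>0\}$, and it vanishes almost everywhere on $\{f=0\}$. So $f^{(2r-1)}$ would be monotone and square integrable, hence zero. This is impossible for a density.

Put $G_*(v)=nh_*\mathrm{MISE}(h_*e^v)/R(K)$. The term involving $n^{-1}\tilde K^2$ in (2.2) contributes $O(h_*)$ to $G_*$, uniformly in $v$. The nonrandom arguments of Lemmas 5.1 and 5.2 apply to the remaining terms, with $\tilde L$ replaced by one. Thus $G_*\to G_0$ locally uniformly, and $G_*$ satisfies (5.7). So minimizers exist, and any minimizer $v_0=\log(h_0/h_*)$ tends to zero.

Since $G_*'(v_0)=0$ and $|t\tilde K'(t)|\le C|t|^r$, subtracting (2.2) from (2.1) and differentiating gives

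$$\bar G'(v_0)=-\frac{e^{2rv_0}}{2\pi\theta}\int m_1(h_0t)\{1-\tilde L(gt)^2\}t^{2r}|\tilde f(t)|^2dt+O(h_*^{r+1}).$$

Here $h_*^{r+1}=o(n^{-1/2})$. Also $v_g-v_0=-\bar G'(v_0)/\{2r+1+o(1)\}$ and $\beta=e^{v_g-v_0}-1\to0$. This proves (3.8).

Finally, $|1-\tilde L(t)^2|\le C\min(|t|^s,1)$, and $1-\tilde L(t)^2=2(-1)^{s/2+1}\lambda_st^s+o(t^s)$ as $t\to0$. The last two assertions follow by dominated convergence. ∎

### 5.5 Proof of Theorem 3.4

Use the notation of Sect. 5.2, and let $f_n$ now be formed from $W_{1,u}$. All estimates below are uniform in $|v|\le1$, since $u\to0$ uniformly there. As in (5.11) and Sect. 5.4,

$$n^2\tau_v^2\sim g\{2R(f)R(A)+4ng^{4r+1}\operatorname{var}f^{(2r)}(X_1)\}\asymp g. \tag{5.17}$$

So $a$ and $b$ satisfy the conditions of Lemma 5.3 with $\varepsilon=Cg^{1/2}$.

We first pass to a Gaussian polynomial by Lindeberg's replacement method; compare Rotar' (1979). Choose an orthonormal basis $(e_k)$ of the mean zero functions in $L^2(\nu)$ such that $b=\sum b_ke_k\otimes e_k$, and write $a=\sum a_ke_k$. Then $F_v$ is the value of

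$$\sum_i\sum_ka_kx_{ik}+\sum_{i<j}\sum_kb_kx_{ik}x_{jk}$$

at $x_{ik}=e_k(Y_i)$. Replace these variables by independent standard normal ones, one index $i$ at a time, and call the final result $F^*$. All series converge in $L^2$.

Let $T_i$ and $T_i^*$ be the parts involving index $i$ just before and just after its replacement. Given the other indices, they have mean zero and equal variance, and $T_i^*$ is normal. Hence $E|T_i^*|^3\le CE|T_i|^3$. Taylor's theorem gives, for smooth $\varphi$,

$$|E\varphi(F_v)-E\varphi(F^*)|\le C\sup|\varphi'''|\sum_iE|T_i|^3.$$

Given $Y_i$, the variable $T_i-a(Y_i)$ is a sum of independent centred terms. Each is either normal or bounded by $C/(ng^{1/2})\le Cn^{-1/2}$. Their total variance is at most $n\sup_yEb(y,Y_1)^2\le C/n$, by (5.2) and (5.17). So the third absolute moment of this sum is $O(n^{-3/2})$. Next, $\sup|f_n|\le C\int|\tilde f_n|\le Cg^{-1/2}$ by Cauchy–Schwarz, whence $nE|a(Y_1)|^3\le\sup|a|\le Cg^{2r}$. Therefore

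$$|E\varphi(F_v)-E\varphi(F^*)|\le C\ell\sup|\varphi'''|,\qquad\ell=g^{2r}+n^{-1/2}. \tag{5.18}$$

After an orthogonal change of variables, $F^*=\sum_m\{\alpha_m\xi_m+\lambda_m(\xi_m^2-1)\}$ with independent standard normal $\xi_m$. For each $k$, the pair $(\alpha_m,\lambda_m)$ equals $(n^{1/2}a_k,(n-1)b_k/2)$ once, and $(0,-b_k/2)$ a further $n-1$ times. We have $\sum(\alpha_m^2+2\lambda_m^2)=1$, and $|\lambda_m|\le\varepsilon/2$ by Schur's test. From

$$\log Ee^{itF^*}=-\sum_m\Big\{it\lambda_m+\frac12\log(1-2it\lambda_m)+\frac{t^2\alpha_m^2}{2(1-2it\lambda_m)}\Big\}$$

we obtain

$$|Ee^{itF^*}|\le\exp\Big\{-\frac{t^2}{2(1+\varepsilon^2t^2)}\Big\},\qquad\log Ee^{itF^*}=-\frac{t^2}2+\frac{k_3(it)^3}6+O(\varepsilon^2t^4),$$

where $k_3=8\sum\lambda_m^3+6\sum\lambda_m\alpha_m^2=O(\varepsilon)$. For $|t|\le1/\varepsilon$ the characteristic function thus differs from $e^{-t^2/2}\{1+k_3(it)^3/6\}$ by at most $C\varepsilon^2(t^4+t^6)e^{-t^2/4}$. For larger $|t|$ its modulus is at most $\exp\{-1/(4\varepsilon^2)\}$. Esseen's smoothing inequality (Feller 1971, Sect. XVI.3), applied on $|t|\le\varepsilon^{-2}$, gives

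$$P(-F^*\le y)=\Phi(y)+\tfrac16k_3(y^2-1)\Phi'(y)+O(g).$$

Now approximate the indicator of a half-line from above and below by smooth functions changing over a length $\ell^{1/4}$. By (5.18), the same expansion holds for $-F_v$ with error $O(g+\ell^{1/4})$. This is $o(g^{1/2})$, because $r\ge2$ and $g\ge n^{-1/5}$.

It remains to evaluate $k_3$. We have $8\sum\lambda_m^3=n(n-1)(n-2)\sum b_k^3$. The operators on $L^2(\nu)$ with kernels $\psi_2(x,y)$ and $W_{1,u}(x-y)$ have norms $O(g)$, and differ by an operator of rank at most two. So the traces of their cubes differ by $O(g^3)$. The second trace is

$$g^2\iiint W_{1,u}(s)W_{1,u}(t-s)W_{1,u}(t)f(x)f(x+gs)f(x+gt)\,ds\,dt\,dx\sim g^2(A*A*A)(0)\int f^3.$$

Here $(A*A*A)(0)=(2\pi)^{-1}\int\tilde A^3>0$. By (5.17), $8\sum\lambda_m^3\sim\gamma_ng^{1/2}$.

For the other part of $k_3$, put $w_n=\{f_n-Ef_n(X_1)\}f$. Then

$$6\sum\lambda_m\alpha_m^2=\frac{24}{n^2\tau_v^3}E\{\psi_1(Y_1)W_{1,u}(Y_1-Y_2)\psi_1(Y_2)\}=\frac{24g^{4r+3}}{2\pi n^2\tau_v^3}\int\tilde W_{1,u}(gt)|\tilde w_n(t)|^2dt.$$

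The integral tends to zero, because $w_n$ converges in $L^2$ and $\tilde W_{1,u}(gt)\to0$ boundedly. So this part is $o(ng^{4r+3/2})=o(g^{1/2})$.

We have proved the expansion in the theorem for $-F_v$. By (5.16) it transfers to $Z_n$ with an additional error $O(\eta)$, the range $|x|>c_0/\eta$ being handled by monotonicity as before. Finally $\eta^2\asymp g/(ng^{2r+1})=o(g)$, and $|(x^2-1)\Phi'(x)|$ is largest at $x=0$. ∎

### 5.6 Proofs of Theorem 4.1 and Corollary 4.2

Under the assumptions of Theorem 4.1, Sect. 5.2 shows that $\varepsilon=p/(n\tau)\to0$. For an even kernel $w$, let $T_1(w)^2$ and $T_2(w)^2$ be the two terms of $\hat V$ in (4.1), formed from $w_{ij}=w(Y_i-Y_j)$. Both $T_1$ and $T_2$ are seminorms. With $\Gamma_v=\omega^{-1}e^{2rv}W_{1,u}$, we have on the event of Lemma 5.2

$$\hat\sigma^2G''(\hat v)^2=\{T_1(\Gamma_{\hat v})^2-T_2(\Gamma_{\hat v})^2\}_+.$$

Write (5.3) as $U-EU=\sum a_i+\sum_{i<j}b_{ij}$, and let $\tau_w^2=\operatorname{var}U(w)$. Then

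$$\frac2n(\bar w_i-\bar w)=a_i+\sum_{j\ne i}b_{ij}+\Big[\frac1{n-1}\sum_{j\ne i}a_j-\frac2n(U-EU)\Big],$$

$$\frac{2(w_{ij}-\bar w)}{n(n-1)}=b_{ij}+\Big[\frac{a_i+a_j}{n-1}-\frac{2(U-EU)}{n(n-1)}\Big].$$

In each line the bracketed terms have expected sum of squares $O(\tau_w^2/n)$. In particular $ET_l(w)^2\le C\tau_w^2$ for $l=1,2$.

Take $w=\Gamma_{v_g}/\varsigma(v_g)$, so that $\tau_w=1$. The sums $\sum_i(a_i+\sum_{j\ne i}b_{ij})^2$ and $\sum_{i<j}b_{ij}^2$ have bounded means which differ by exactly one. The first has variance $O(\varepsilon^2)$ by Lemma 5.3. The second has variance at most $C[n^2Eb^4+n^3E\{E(b^2\mid Y_1)\}^2]=O(\varepsilon^2)$. Hence

$$T_1(\Gamma_{v_g})^2-T_2(\Gamma_{v_g})^2=\varsigma(v_g)^2\{1+o_p(1)\}.$$

Since $U(\partial\Gamma_v/\partial v)=G''(v)-e^{-v}$, Lemma 5.1 gives $ET_l(\partial\Gamma_v/\partial v)\le C\eta$. So for each fixed $\Lambda$,

$$E\sup_{|v-v_g|\le\Lambda\sigma}|T_l(\Gamma_v)-T_l(\Gamma_{v_g})|\le C\Lambda\sigma\eta=o\{\varsigma(v_g)\}.$$

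By (5.6), $\hat v-v_g=O_p(\sigma)$ and $G''(\hat v)/\bar G''(v_g)\to1$ in probability. Therefore $\hat\sigma/\sigma\to1$ in probability. As $\sigma\to0$ and $\Delta_n\to0$, Theorem 4.1 follows.

For the corollary, $\tilde K$ decreases from one to zero on $[0,\infty)$. Hence

$$\mathrm{MISE}(h)-M(h)=\frac1{2\pi}\int\big[\Psi(ht)\{1-\tilde L(gt)^2\}-n^{-1}\tilde K(ht)^2\big]|\tilde\mu(t)|^2dt$$

is nondecreasing in $h$. For $h>h_g$ this gives $\mathrm{MISE}(h)-\mathrm{MISE}(h_g)\ge M(h)-M(h_g)>0$. MISE is continuous and tends to infinity as $h\to0$. So minimizers exist, and all of them satisfy $h_0\le h_g$.

By Theorem 4.1, $P(h_0\le\bar h)\ge P(h_g\le\bar h)\to1-\alpha$. The uniformity follows from $p^2\le gR(f)$.

Under the additional assumptions, $ng^{4r+1}\to\infty$ and $g^{2q}\asymp n^{-1/2}$. Theorem 3.3 gives $n^{1/2}\sigma\to\sigma_f$ and $n^{1/2}\beta\to0$. The last assertion now follows from (2.3) and Theorem 4.1. ∎
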